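\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}\newcommand{\cR}{\mathcal R}\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}\newcommand{\cH}{\mathcal H}\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}\newcommand{\cB}{\mathcal B}
\newcommand{\sI}{\mathbb I}\newcommand{\sJ}{\mathbb J}\newcommand{\sS}{\mathbb S}
\newcommand{\sA}{\mathbb A}\newcommand{\sT}{\mathbb T}\newcommand{\sK}{\mathbb K}
\newcommand{\sB}{\mathbb B}\newcommand{\sU}{\mathbb U}
\newcommand{\mb}{\mathbf}
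\newcommand{\be}{\mathbf e}\newcommand{\bb}{\mathbf b}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bB}{\mathbf B}\newcommand{\bM}{\mathbf M}\newcommand{\bG}{\mathbf G}
\newcommand{\bD}{\mathbf D}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bP}{\mathbf P}\newcommand{\bI}{\mathbf I}
\newcommand{\Ex}{\mathsf E}\newcommand{\Prob}{\mathsf P}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\diag}{diag}

\title{Group Sparse Tensor CP Decomposition: Stability, an Eckart--Young Theorem, and Exact Rank Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CANDECOMP/PARAFAC (CP) decomposition separates a tensor into rank-one components, whose number is usually unknown. A recent model overestimates this number and charges a penalty $\lambda$ for each nonzero component. Its algorithms are only known to reach stationary points, and, as we show, it may have no minimizer. In this work, we prove an Eckart--Young theorem for the model. A well-conditioned stationary point is the unique global minimizer when $\sqrt{2\lambda}$ lies, with a constant margin, between a spectral-type norm of the residual and the smallest component norm. Without the margin, the condition is necessary. The margin does not depend on the dimensions, the rank, the overestimate or the spread of the weights. The proof rests on a new stability theorem: any approximation with $k$ surplus terms, however large its terms are, reproduces all but $O(k)$ components with Lipschitz accuracy, apart from a number controlled by the squared error. We also obtain a dimension-free radius within which best low-rank approximations exist and are unique. Finally, we prove that the model returns the exact rank under Gaussian noise. For orthogonal or random factors, it does so at the optimal order of the signal-to-noise ratio, even when the rank is proportional to the dimensions.
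\end{abstract}

\section{Introduction}\label{sec1}

The CANDECOMP/PARAFAC (CP) decomposition \cite{Harshman,Kolda} represents a tensor in $\mathbb R^{n_1\times\cdots\times n_N}$, $N\ge3$, in the form
\[
[\![\mb A^{(1)},\dots,\mb A^{(N)}]\!]:=\sum_{j=1}^R\mb a^{(1)}_j\circ\cdots\circ\mb a^{(N)}_j ,
\]
and the least possible $R$ is its CP rank. The rank-one terms are often unique \cite{Kruskal}, so they can be read as the sources behind the data, such as the species in a chemical mixture. A measured tensor $\cX$ is noisy, and the number of sources is unknown. Wang, Bai, Chen and Zhao \cite{WBCZ} therefore proposed to overestimate $R$ and, for some $\lambda>0$, to solve
\begin{equation}\label{model}
\begin{array}{ll}
\min\limits_{\mb A^{(1)},\dots,\mb A^{(N)}}&F:=\frac12\|\cX-[\![\mb A^{(1)},\dots,\mb A^{(N)}]\!]\|^2+\lambda\|\mb A^{(N)}\|_{2,0}\\[1mm]
\text{s.t.}&\|\mb a_j^{(l)}\|=1,\quad l=1,\dots,N-1,\quad j=1,\dots,R,
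\end{array}
\end{equation}
where $\|\cdot\|_{2,0}$ counts nonzero columns. They gave a descent algorithm with stationary accumulation points and observed that it finds the correct number of components in chemical data. Chen et al.\ \cite{CBWW} extended the model to incomplete tensors and bounded the error of the fitted tensor for bounded, discretized factors.

Several lines of work bear on the global solutions of such problems. De Silva and Lim \cite{dSL} showed that a best rank-$r$ approximation may not exist, because terms can diverge and cancel. Lim and Comon \cite{LC} restored existence by constraining the coherence of the factors. Evert and De Lathauwer \cite{EDL} computed a ball around a rank-$r$ tensor in which unconstrained best approximations exist. For an $r\times r\times r$ tensor with smallest weight $w$, its radius is $O(w/\sqrt r)$, since it is built from eigenvalue gaps of matrix pencils. Breiding and Vannieuwenhoven \cite{BV} determined the infinitesimal sensitivity of the terms. Bhaskara et al.\ \cite{BCV} proved a robust Kruskal theorem for two bounded decompositions of equal length, with a polynomial loss in the rank. Lovitz and Petrov \cite{LP} gave conditions under which two exact decompositions of different lengths share terms. Kivva and Potechin \cite{KP} certified the nuclear norm decomposition of noiseless tensors with random components.

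None of these results controls a competitor in \eqref{model}, which can be longer than the true decomposition, inexact and unbounded, all at once. For matrices, the Eckart--Young theorem settles the matter. A sum of singular triplets of the data, with smallest singular value $w$ and residual $\mb R$, is globally optimal exactly when $\|\mb R\|_2\le\sqrt{2\lambda}\le w$. This suggests the following question: can global optimality in \eqref{model} be read off from a stationary point in the same way, and does the optimum have the true rank?

We answer both parts for decompositions with three linearly independent factors, without assuming orthogonality, incoherence or randomness. Let $\cR$ be the residual of a stationary point and $w$ the smallest norm of its nonzero terms. We prove that
\[
\Gamma\|\cR\|_\diamond\le\sqrt{2\lambda}\le w/\Gamma
\quad\Longrightarrow\quad
\text{globally optimal for all }R
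\quad\Longrightarrow\quad
\|\cR\|_\diamond\le\sqrt{2\lambda}\le w .
\]
Here $\Gamma$ depends only on $N$ and on the conditioning of the normalized factors. The norm $\|\cdot\|_\diamond$, defined in \eqref{diamond}, is at most the spectral norm of any unfolding. Thus a few singular value decompositions provide a sufficient test.

Our results fall into three groups.
\begin{itemize}
\item We prove a dimension-free stability theorem for CP approximations with any number of terms of any size (Theorem \ref{stab}).
\item We deduce the optimality criterion above, together with uniqueness (Theorem \ref{EY}). It gives an existence radius of order $w$ for best rank-$r$ approximations, and a compact sublevel set in which descent methods converge to the global solution.
\item We prove that, under Gaussian noise of level $\sigma$, the solution has exactly $r$ terms for a range of $\lambda$ once $w\ge C\sigma\sqrt n\,r^{1/4}$, where $n=\sum_ln_l$ (Theorem \ref{noise}). For orthogonal or random factors, $w\ge C\sigma\sqrt n$ suffices, and this order is optimal.
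\end{itemize}

Section \ref{sec2} fixes the notation. Section \ref{sec3} proves the stability theorem, and Section \ref{sec4} applies it to \eqref{model}. Section \ref{sec5} treats noisy data, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Vectors and matrices are bold, tensors are calligraphic, and sets are hollow. We write $[r]=\{1,\dots,r\}$, and $\otimes$, $\odot$, $*$ for the Kronecker, Khatri--Rao and Hadamard products. The Euclidean or Frobenius norm is $\|\cdot\|$. The spectral norm $\|\cE\|_2$ is the largest inner product of $\cE$ with a unit rank-one tensor. Its dual, the nuclear norm $\|\cZ\|_*$, is the least total norm of rank-one terms summing to $\cZ$. We also use the norm
\begin{equation}\label{diamond}
\|\cE\|_\diamond:=\sup_{\cZ\ne0}\frac{\langle\cE,\cZ\rangle}{\sqrt{\rank\cZ}\,\|\cZ\|},
\end{equation}
where $\rank$ is the CP rank. Unfolding does not increase rank, so $\|\cE\|_2\le\|\cE\|_\diamond\le\|\mb E\|_2\le\|\cE\|$ for every unfolding $\mb E$ of $\cE$.

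A \emph{decomposition} is a sum
\begin{equation}\label{dec}
\cT=\sum_{i=1}^r\cT_i,\qquad\cT_i=w_i\,\bb_i^{(1)}\circ\cdots\circ\bb_i^{(N)},\qquad\|\bb_i^{(l)}\|=1,\qquad w:=\min_iw_i>0 ,
\end{equation}
with normalized factor matrices $\bB^{(l)}=(\bb_1^{(l)},\dots,\bb_r^{(l)})$. The tangent space $\sT_i$ is spanned by the tensors obtained from $\cT_i$ by changing one of its $N$ vectors. The decomposition is \emph{stationary} for $\cX$ if $\cX-\cT$ is orthogonal to every $\sT_i$.

We identify a feasible point of \eqref{model} with the unordered list of its nonzero terms, and uniqueness is meant in this sense. Stationary points of \eqref{model} are then stationary decompositions. Indeed, for a nonzero term, the condition in mode $N$ forces the multipliers of the unit length constraints to vanish.

\begin{definition}
Let $\kappa\ge1$. The decomposition \eqref{dec} is $\kappa$-conditioned if the modes can be split into three nonempty groups such that, in each group, the Khatri--Rao product of the $\bB^{(l)}$ has $r$ singular values in $[1/\kappa,\kappa]$.
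\end{definition}

It suffices that three of the $\bB^{(l)}$ satisfy this bound, because a Hadamard product with a correlation matrix keeps the eigenvalues of a Gram matrix between their original extremes. For $N\ge6$, the definition allows $r$ to exceed all the dimensions.

Merge each group into one mode, and choose a basis in it whose first $r$ vectors are the merged columns and whose other vectors are an orthonormal basis of their orthogonal complement. This gives a linear map $L$ to third-order tensors that does not increase rank and satisfies
\begin{equation}\label{L}
L\cT_i=w_i\cD_i,\qquad\cD_i:=\be_i\circ\be_i\circ\be_i,\qquad\kappa^{-3}\|\cZ\|\le\|L\cZ\|\le\kappa^3\|\cZ\| .
\end{equation}
The space $L\sT_i$ is supported on the entries with at least two indices equal to $i$. These spaces are mutually orthogonal, so
\begin{equation}\label{riesz}
\kappa^{-12}\sum_i\|\cZ_i\|^2\le\Big\|\sum_i\cZ_i\Big\|^2\le\kappa^{12}\sum_i\|\cZ_i\|^2\qquad\text{for }\cZ_i\in\sT_i .
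\end{equation}

\begin{lemma}\label{one}
Let $\cY=v\,\by^{(1)}\circ\cdots\circ\by^{(N)}$ with unit vectors and $v\ge0$, and let $d=\|\cY-\cT_i\|$. Then $\min_\pm\|\by^{(l)}\pm\bb_i^{(l)}\|\le\sqrt2\,d/w_i$ for every $l$. The component of $\cY-\cT_i$ orthogonal to $\sT_i$ has nuclear norm at most $2^Nd^2/w_i$.
\end{lemma}
\begin{proof}
Let $s_l$ be the sine of the angle between $\by^{(l)}$ and $\bb_i^{(l)}$. Projecting mode $l$ onto the orthogonal complement of either vector gives $w_is_l\le d$ and $vs_l\le d$. The first claim follows. Now split each $\by^{(l)}$ into parts parallel and orthogonal to $\bb_i^{(l)}$, and expand $\cY$. The component orthogonal to $\sT_i$ is the sum of the terms with at least two orthogonal parts. Each has norm at most $vs_ls_{l'}\le d^2/w_i$ for some $l\ne l'$.
\end{proof}

The positive constants $C$ and $c$ may change from line to line. They are absolute up to the end of the proof of Theorem \ref{stab}. Afterwards they depend only on $N$ and $\kappa$.

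\section{Stability of CP decomposition with an overestimated rank}\label{sec3}

This section compares a decomposition with an arbitrary nearby sum of rank-one terms. Since those terms may be huge, we first use only the spans of their vectors, in the spirit of Kruskal's permutation lemma \cite{Kruskal}. We show that, for most coordinates, the presence of one particular term decides whether a random set of terms nearly spans that coordinate. The tool is the linearity test of Blum, Luby and Rubinfeld \cite{BLR}, with the Fourier analysis of Bellare et al.\ \cite{BCHKS}.

\begin{lemma}\label{coarse}
Let $\cD=\sum_{i=1}^r\cD_i$ and $\cY=\sum_{j=1}^s\cY_j$, where $s\ge r$ and $\rank\cY_j\le1$. Let $m\ge s-r+\|\cY-\cD\|^2$. Then there are $\sI\subseteq[r]$ and an injection $\pi:\sI\to[s]$ such that $\|\cY_{\pi(i)}-\cD_i\|\le1/20$ for $i\in\sI$, and
\[
r-|\sI|+\sum_{i\in\sI}\|\cY_{\pi(i)}-\cD_i\|^2\le Cm .
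\]
\end{lemma}
\begin{proof}
{\bf Step 1: spans are nearly coordinate subspaces.}
Write $\cH=\cY-\cD$ and $\cY_j=\by_j^1\circ\by_j^2\circ\by_j^3$. For $\sS\subseteq[s]$ and a mode $a$, let $\bP^a_\sS$ be the orthogonal projector onto $\{\by_j^a:j\in\sS\}^\perp$. Put $p_i^a(\sS)=\|\bP_\sS^a\be_i\|^2$ for $i\in[r]$. This number lies in $[0,1]$ and is non-increasing in $\sS$. Taking a trace gives
\begin{equation}\label{trace}
\sum_i(1-p_i^a(\sS))\le|\sS| .
\end{equation}
For $a\ne b$, applying $\bP^a_\sS$ in mode $a$ and $\bP^b_{\sS^c}$ in mode $b$ annihilates $\cY$. Hence $\sum_ip_i^a(\sS)p_i^b(\sS^c)\le\|\cH\|^2$. By \eqref{trace} and the identity $(1-p)(1-q)=(1-p)+(1-q)-1+pq$, we also have $\sum_i(1-p_i^a(\sS))(1-p_i^b(\sS^c))\le m$.

Let $\Delta(p,q)=p(1-q)+q(1-p)$. This is the probability that independent Bernoulli variables with means $p$ and $q$ differ. It therefore satisfies the triangle inequality, and it equals $|p-q|$ when $p\in\{0,1\}$. We have shown that
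\begin{equation}\label{dual}
\sum_i\Delta\big(p_i^a(\sS),1-p_i^b(\sS^c)\big)\le2m\qquad(a\ne b).
\end{equation}
Passing through a mode $b\notin\{1,a\}$ gives $\sum_i\Delta(p_i^1(\sS),p_i^a(\sS))\le4m$ for every $a$, including $a=1$. Let $h_i(\sS)=1$ if $p_i^1(\sS)\ge1/2$, and $h_i(\sS)=0$ otherwise. Since $\min\{p,1-p\}\le\Delta(p,p)$, the triangle inequality and \eqref{dual} yield, for all $\sS$ and $a$,
\begin{equation}\label{round}
\sum_i|h_i(\sS)-p_i^a(\sS)|\le8m,\qquad\sum_i|h_i(\sS)+h_i(\sS^c)-1|\le18m .
\end{equation}
The set $\sJ(\sS)=\{i:h_i(\sS)=0\}$ grows with $\sS$. All but $18m$ indices lie in exactly one of $\sJ(\sS)$ and $\sJ(\sS^c)$. By \eqref{trace} and \eqref{round}, $|\sJ(\sS^c)|\le|\sS^c|+8m$, and hence $|\sJ(\sS)|\ge|\sS|-27m$.

{\bf Step 2: one term decides each coordinate.}
Two sets $\sS,\sS'$ cut $[s]$ into four cells. The images under $\sJ$ of two different cells share at most $18m$ indices. The four images therefore cover at least $s-4\cdot27m-6\cdot18m\ge r-216m$ indices.

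Thus all but $Cm$ indices $i$ lie in the image of some cell and, for each $\sA\in\{\sS,\sS',\sS\triangle\sS'\}$, in exactly one of $\sJ(\sA)$ and $\sJ(\sA^c)$. For such an $i$, monotonicity shows that $i\in\sJ(\sA)$ exactly when $\sA$ contains that cell. Every nonempty cell lies in an even number of the three sets. With $f_i=2h_i-1$, it follows that $f_i(\sS)f_i(\sS')f_i(\sS\triangle\sS')=1$.

Now take $\sS,\sS'$ independent and uniform, and put $\hat f_i(\sA)=\Ex f_i(\sS)(-1)^{|\sS\cap\sA|}$. Fourier expansion and Parseval's identity give
\[
\Ex f_i(\sS)f_i(\sS')f_i(\sS\triangle\sS')=\sum_\sA\hat f_i(\sA)^3\le\max_\sA\hat f_i(\sA)=:\hat f_i(\sA_i).
\]
Hence $\sum_i(1-\hat f_i(\sA_i))\le Cm$. By \eqref{round}, $\sum_i|\hat f_i(\emptyset)|\le18m$. So $\sA_i$ is empty for at most $Cm$ indices, which we discard. For each other $i$, choose $j=\pi(i)\in\sA_i$. Pairing $\sS\setminus j$ with $\sS\cup j$ and using monotonicity, we get
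\begin{equation}\label{pivot}
\hat f_i(\sA_i)\le\Prob\{f_i(\sS\setminus j)\ne f_i(\sS\cup j)\}\le\Ex\,h_i(\sS\setminus j).
\end{equation}

{\bf Step 3: that term is close to $\cD_i$.}
Let $q_i^a(\sS)$ be the squared norm of the contraction of $\cH$ with $\bP_\sS^a\be_i$ in mode $a$. Then $\sum_iq_i^a(\sS)\le\|\cH\|^2\le m$. With $j=\pi(i)$, put
\[
\eta_i=\Ex\sum_{a=1}^3\big[1-p_i^a(\sS\setminus j)+q_i^a(\sS\setminus j)\big].
\]
Every nonnegative function $g$ satisfies $\Ex g(\sS\setminus j)\le2\Ex g(\sS)$. Thus \eqref{round} and \eqref{pivot} give $\sum_i\eta_i\le Cm$. Let $\sI$ consist of the indices with $\eta_i\le c$. This discards at most $Cm$ more.

Fix $i\in\sI$. There is a set $\sS$ for which the values at $\sS$ and $\sS^c$ of the sum defining $\eta_i$ add up to at most $2\eta_i$. The vectors $\mb u=\bP^1_{\sS\setminus j}\be_i$ and $\mb v=\bP^2_{\sS^c\setminus j}\be_i$ have norm at most one and lie within $\sqrt{2\eta_i}$ of $\be_i$. Contracting with both annihilates every term of $\cY$ other than $\cY_j$. Therefore
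\begin{equation}\label{contract}
\|\cY_j(\mb u,\mb v,\cdot)-\be_i\|\le\|\cD(\mb u,\mb v,\cdot)-\be_i\|+\|\cH(\mb u,\mb v,\cdot)\|\le3\sqrt{2\eta_i}.
\end{equation}
So $\cY_j\ne0$, and its normalized third vector is within $C\sqrt{\eta_i}$ of $\pm\be_i$. The same holds in the other modes. Write $\cY_j=v\,\bx\circ\by\circ\bz$ with $v\in\mathbb R$ and unit vectors within $C\sqrt{\eta_i}$ of $\be_i$. Then \eqref{contract} gives $|v-1|\le C\sqrt{\eta_i}$, and so $\|\cY_j-\cD_i\|^2\le C\eta_i\le1/400$ for small $c$. Finally, $\pi$ is injective on $\sI$ because distinct $\cD_i$ are $\sqrt2$ apart.
\end{proof}

The error in Lemma \ref{coarse} does not vanish with $\|\cY-\cD\|$ when $s>r$. To refine it, fix $\delta>0$. For a matrix $\bM$ with singular values $s_t$, define
\[
\phi(\bM):=\sum_t\min\{\delta^2,s_t^2\}=\min_{\mb K}\big\{\delta^2\rank\mb K+\|\bM-\mb K\|^2\big\}.
\]
These two formulas show that multiplication by a contraction does not increase $\phi$, and that
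\begin{equation}\label{phi}
\phi(\bM+\bM')\le2\phi(\bM)+2\phi(\bM'),\qquad\phi(\bM)\le\min\{\|\bM\|^2,\ \delta\|\bM\|_*,\ \delta^2\rank\bM\}.
\end{equation}

\begin{lemma}\label{cancel}
If $\mb Q$ has orthonormal columns, then $\phi(\bM)\le C\phi(\bG\bM)+C\delta^2\|\bG-\mb Q\|^2$.
\end{lemma}
\begin{proof}
Splitting singular values at $1/2$, write $\mb Q^\top\bG-\bI=\bD_1+\bD_2$ with $\rank\bD_1\le4\|\bG-\mb Q\|^2$ and $\|\bD_2\|_2\le1/2$. Then $\bM=(\bI+\bD_2)^{-1}(\mb Q^\top\bG\bM-\bD_1\bM)$. The inverse has spectral norm at most two, so \eqref{phi} gives the claim.
\end{proof}

We can now prove the stability theorem.

\begin{theorem}\label{stab}
Let \eqref{dec} be $\kappa$-conditioned. Let $\cY=\sum_{j=1}^s\cY_j$ be any sum of tensors of rank at most one, and put $k=\max\{s-r,0\}$. Then there are $\sI\subseteq[r]$ and an injection $\pi:\sI\to[s]$ such that
\[
r-|\sI|\le C\Big(k+\frac{\kappa^6\|\cY-\cT\|^2}{w^2}\Big),\qquad\sum_{i\in\sI}\|\cY_{\pi(i)}-\cT_i\|^2\le C\kappa^{12}\|\cY-\cT\|^2 ,
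\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By \eqref{L}, we may assume that $N=3$, $\cT_i=w_i\cD_i$ and $\kappa=1$. We append zero terms so that $s=r+k$; they will not be matched. Let $\cH=\cY-\cT$, fix $0<\delta\le w$, and put $m=k+\|\cH\|^2/\delta^2$. It suffices to find a matching with
\begin{equation}\label{goal}
r-|\sI|\le Cm,\qquad\sum_{i\in\sI}\|\cY_{\pi(i)}-w_i\cD_i\|^2\le Cm\delta^2 .
\end{equation}
Indeed, if $\cH\ne0$, take $\delta=\min\{w,\|\cH\|/\sqrt k\}$, with $\delta=w$ when $k=0$. Then $m\le2k+\|\cH\|^2/w^2$ and $m\delta^2\le2\|\cH\|^2$. If $\cH=0$, let $\delta\to0$ and use that there are finitely many matchings.

{\bf Step 1: a coarse matching.}
Multiply mode 3 by $\diag(1/w_1,\dots,1/w_r,0,\dots,0)$. This sends $\cT$ to $\cD$, and sends $\cH$ to a tensor of norm at most $\|\cH\|/\delta$. Lemma \ref{coarse} gives a matching $\pi'$. Scaling mode 1 instead gives a matching $\pi''$. Each image omits at most $Cm$ elements of $[s]$, so the images share at least $r-Cm$ elements.

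If $\pi'(i)=\pi''(i')$, then by Lemma \ref{one} the normalized second vector of this term is within $1/10$ of both $\pm\be_i$ and $\pm\be_{i'}$. Hence $i=i'$. Let $\sI$ be the set on which the two matchings agree, and renumber the terms so that $\pi'(i)=i$ on $\sI$.

For $i\in\sI$, write $\cY_i=v_i\,\bx_i\circ\by_i\circ\bz_i$ with unit vectors whose $i$-th entries are nonnegative. The first matching controls $\bx_i$ and $\by_i$, and the second controls $\bz_i$. So all three lie within $1/10$ of $\be_i$, and
\begin{equation}\label{rho}
\sum_{i\in\sI}\rho_i^2\le Cm,\qquad\rho_i^2:=\|\bx_i-\be_i\|^2+\|\by_i-\be_i\|^2+\|\bz_i-\be_i\|^2 .
\end{equation}
The $(i,i,i)$ entry of $\cY_i/w_i$ is within $1/20$ of one, so $v_i\ge w_i/2\ge\delta/2$. At most $Cm$ terms of $\cY$ or $\cT$ are unmatched.

{\bf Step 2: the directions.}
For $\sJ\subseteq\sI$, let $\bP$ be the projector onto the coordinates in $\sJ$. Applying $\bI-\bP$ in mode 1 and $\bP$ in mode 3 annihilates $\cT$. The image of $\cY$ therefore has squared norm at most $m\delta^2$. Up to a matrix of rank at most $Cm$, its mode-2 unfolding is $\mb Y\bM^\top$, where
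\[
\mb Y=(\by_i)_{i\in\sI},\qquad\bM=\big(v_i(\bI-\bP)\bx_i\otimes\bP\bz_i\big)_{i\in\sI}.
\]
Now \eqref{phi}, \eqref{rho} and Lemma \ref{cancel} give $\phi(\bM)\le Cm\delta^2$.

Put $t_i(\sJ)=v_i\|(\bI-\bP)\bx_i\|$. The columns of $\bM$ indexed by $\sJ$ form a matrix $\bG\diag(t_i(\sJ))$, where $\bG$ has columns $\mb u_i\otimes\bP\bz_i$ with unit vectors $\mb u_i$. These columns lie within $\rho_i$ of the orthonormal vectors $\mb u_i\otimes\be_i$. A second use of Lemma \ref{cancel} gives
\begin{equation}\label{half}
\sum_{i\in\sJ}\min\{\delta^2,t_i(\sJ)^2\}\le Cm\delta^2 .
\end{equation}
For $i\in\sJ$, pair $\sJ$ with $\sJ'=(\sI\setminus\sJ)\cup\{i\}$. Since $\sJ\cap\sJ'=\{i\}$,
\[
t_i(\sJ)^2+t_i(\sJ')^2\ge v_i^2\big(1-\langle\bx_i,\be_i\rangle^2\big)\ge\tfrac12v_i^2\|\bx_i-\be_i\|^2 .
\]
Average \eqref{half} over all $\sJ$, and repeat the argument with the modes permuted. We obtain $\sum_{i\in\sI}\min\{\delta^2,v_i^2\rho_i^2\}\le Cm\delta^2$. After removing from $\sI$ the at most $Cm$ indices with $v_i\rho_i>\delta$, we have
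\begin{equation}\label{fine}
\sum_{i\in\sI}v_i^2\rho_i^2\le Cm\delta^2 .
\end{equation}

{\bf Step 3: the weights.}
Consider the identity
\begin{equation}\label{weights}
\sum_{i\in\sI}(v_i-w_i)\cD_i=\cH-\sum_{i\in\sI}(\cY_i-v_i\cD_i)-\sum_{j\notin\sI}\cY_j+\sum_{i\notin\sI}w_i\cD_i .
\end{equation}
The last two sums have rank at most $Cm$. Expand $\cY_i-v_i\cD_i$ in the differences $\bx_i-\be_i$, $\by_i-\be_i$ and $\bz_i-\be_i$. The terms $v_i(\bx_i-\be_i)\circ\be_i\circ\be_i$ are mutually orthogonal, so their sum has squared norm at most $Cm\delta^2$ by \eqref{fine}. The other two first-order sums satisfy the same bound. The higher-order terms have total nuclear norm at most $C\sum_iv_i\rho_i^2\le Cm\delta$.

Unfolding \eqref{weights} and applying \eqref{phi} now gives $\sum_{i\in\sI}\min\{\delta^2,(v_i-w_i)^2\}\le Cm\delta^2$. Remove the at most $Cm$ indices with $|v_i-w_i|>\delta$. Since $\|\cY_i-w_i\cD_i\|\le|v_i-w_i|+\sqrt3\,v_i\rho_i$, we obtain \eqref{goal}.
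\end{proof}

\begin{corollary}\label{near}
In Theorem \ref{stab}, suppose that $s\le r$ and $\|\cY-\cT\|\le cw$. Then $s=r$, every term is matched, and $\sum_j\cY_j$ is a $2\kappa$-conditioned decomposition with weights at least $w/2$.
\end{corollary}
\begin{proof}
For small $c$, the theorem gives $r-|\sI|<1$ and $\|\cY_{\pi(i)}-\cT_i\|\le w/2$. Apply Lemma \ref{one} to the merged third-order terms. Up to the order and signs of columns, the merged factor matrices differ by at most $C\|\cY-\cT\|/w\le1/(2\kappa)$ in Frobenius norm.
\end{proof}

\begin{remark}
Both contributions to $r-|\sI|$ are needed: one can split $k$ terms into halves, or delete terms of weight $w$. The condition on the third factor cannot be dropped either. If $(\mb c_1,\dots,\mb c_r)$ has rank $q$, then
\[
\sum_i\mb a_i\circ\bb_i\circ\mb c_i=\sum_i(\mb a_i+\bx)\circ\bb_i\circ\mb c_i-\bx\circ\sum_i\bb_i\circ\mb c_i
\]
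moves every component with only $q$ surplus terms.
\end{remark}

\section{Global optimality for the regularized CP decomposition model}\label{sec4}

This section derives the optimality criterion and then its consequences for existence and convergence. Some hypothesis on the data is necessary, as the following example shows.

\begin{proposition}
Let $\cX=\be_2\circ\be_1\circ\be_1+\be_1\circ\be_2\circ\be_1+\be_1\circ\be_1\circ\be_2$, $R\ge2$ and $0<\lambda<1/2$. Then \eqref{model} has no minimizer.
\end{proposition}
\begin{proof}
This tensor has rank three and is a limit of rank-two tensors \cite{dSL}. With two nonzero terms, $F$ therefore has the unattained infimum $2\lambda$. The nonzero singular values of an unfolding are $\sqrt2$ and $1$. So $F=3/2$ with no terms, and $F\ge1/2+\lambda$ with one. With three or more, $F\ge3\lambda$. All these values exceed $2\lambda$.
\end{proof}

In particular, the coercivity and existence asserted for all data in \cite[Proposition 1]{WBCZ} do not hold, because large terms can cancel. The results below supply a replacement.

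\subsection{An Eckart--Young theorem}

The key estimate limits how much of a stationary residual any competitor can explain.

\begin{lemma}\label{key}
Let \eqref{dec} be $\kappa$-conditioned, and let $\cR$ be orthogonal to every $\sT_i$. If $\rank\cY\le r+k$ with $k\ge0$, and $d=\|\cY-\cT\|$, then
\[
|\langle\cR,\cY-\cT\rangle|\le C_N\kappa^{15}\|\cR\|_\diamond\Big(\sqrt k\,d+\frac{d^2}w\Big),
\]
where $C_N\ge1$ depends only on $N$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $N$. Apply Theorem \ref{stab}, and write $\cY-\cT=\cG+\cS+\cB$. Here $\cG$ and $\cS$ are the sums over $i\in\sI$ of the components of $\cY_{\pi(i)}-\cT_i$ in $\sT_i$ and $\sT_i^\perp$, respectively. The tensor $\cB$ collects the unmatched terms. By \eqref{riesz} and Lemma \ref{one},
\[
\|\cG\|\le C\kappa^{12}d,\qquad\|\cS\|_*\le C\kappa^{12}d^2/w,\qquad\rank\cB\le C(k+\kappa^6d^2/w^2).
\]
Let $q=\lfloor d^2/w^2\rfloor$. There is a tensor $\cS'$ with
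\[
\rank\cS'\le q,\qquad\|\cS'\|_*\le\|\cS\|_*,\qquad\|\cS-\cS'\|\le C\kappa^{12}d .
\]
If $q=0$, take $\cS'=0$. Otherwise we use Maurey's sampling argument \cite{Pisier}. The tensor $\cS$ is the mean of a random tensor of rank at most one and norm $\|\cS\|_*$. The average of $q$ independent copies has mean squared error at most $\|\cS\|_*^2/q$, so some realization works.

Now $\cB+\cS'=(\cY-\cT)-\cG-(\cS-\cS')$ has norm at most $C\kappa^{12}d$ and rank at most $C(k+\kappa^6d^2/w^2)$. Since $\langle\cR,\cG\rangle=0$,
\[
|\langle\cR,\cY-\cT\rangle|\le\|\cR\|_\diamond\sqrt{\rank(\cB+\cS')}\,\|\cB+\cS'\|+\|\cR\|_2\|\cS-\cS'\|_* .
\]
Substituting the bounds proves the lemma.
\end{proof}

\begin{theorem}\label{EY}
Let \eqref{dec} be stationary for $\cX$. Put $\cR=\cX-\cT$, $F^*=\frac12\|\cR\|^2+\lambda r$ and $\Gamma=8C_N\kappa^{15}$.
\begin{description}
\item[(i)] If the decomposition solves \eqref{model} for every $R\ge r$, then $\|\cR\|_\diamond\le\sqrt{2\lambda}\le w$.
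\item[(ii)] If it is $\kappa$-conditioned and $\Gamma\|\cR\|_\diamond\le w$, then $\cT$ is the unique best approximation of $\cX$ of rank at most $r$.
\item[(iii)] If it is $\kappa$-conditioned and $\Gamma\|\cR\|_\diamond\le\sqrt{2\lambda}\le w/\Gamma$, then it is the unique global solution of \eqref{model} for every $R\ge r$. Moreover, every feasible point with $s$ nonzero terms and sum $\cY$ satisfies
\begin{equation}\label{growth}
F-F^*\ge\frac18\|\cY-\cT\|^2+\frac\lambda2|s-r| .
\end{equation}
\end{description}
\end{theorem}
\begin{proof}
{\bf (i)} Since $\langle\cR,\cT_i\rangle=0$, deleting $\cT_i$ changes $F$ by $w_i^2/2-\lambda$. Appending the best multiple of a nonzero tensor $\cZ$ changes it by at most $\lambda\rank\cZ-\langle\cR,\cZ\rangle^2/(2\|\cZ\|^2)$. Both numbers must be nonnegative.

{\bf (ii)} Let $\cY$ have $s$ terms, and put $k=\max\{s-r,0\}$, $d=\|\cY-\cT\|$ and $\tau=\Gamma\|\cR\|_\diamond\le w$. Lemma \ref{key} gives
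\begin{equation}\label{fit}
\frac12\|\cX-\cY\|^2-\frac12\|\cR\|^2=\frac{d^2}2-\langle\cR,\cY-\cT\rangle\ge\frac{d^2}2-\frac{\tau\sqrt k\,d}8-\frac{d^2}8\ge\frac{d^2}4-\frac{\tau^2k}{32}.
\end{equation}
The case $k=0$ is the claim.

{\bf (iii)} Here $\tau^2\le2\lambda$. If $s\ge r$, then \eqref{growth} follows directly from \eqref{fit}. If $s<r$, an unfolding of $L\cY$ has rank at most $s$, while that of $L\cT$ has singular values $w_i$. Thus
\[
\kappa^6d^2\ge(r-s)w^2\ge2\Gamma^2\lambda(r-s),
\]
so $d^2/8\ge\frac32\lambda(r-s)$, and \eqref{fit} again gives \eqref{growth}. A minimizer must therefore have $s=r$ and $\cY=\cT$. By Theorem \ref{stab}, its terms are $\cT_1,\dots,\cT_r$.
\end{proof}

\subsection{Existence of solutions and convergence of descent methods}

\begin{corollary}
Let \eqref{dec} be $\kappa$-conditioned. Every tensor $\cX$ with $\|\cX-\cT\|\le cw$ has a unique best approximation of rank at most $r$. Its terms form the unique solution of \eqref{model} whenever $R\ge r$ and $C\|\cX-\cT\|^2\le\lambda\le cw^2$.
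\end{corollary}
\begin{proof}
Any $r$-term sum $\cY$ with $\|\cX-\cY\|\le\|\cX-\cT\|$ lies within $2cw$ of $\cT$. By Theorem \ref{stab} and Corollary \ref{near}, the terms of all such sums are bounded. Hence a best one exists. It is stationary and $2\kappa$-conditioned, its weights are at least $w/2$, and $\|\cX-\cY\|_\diamond\le\|\cX-\cT\|$. Apply Theorem \ref{EY} to it.
\end{proof}

For fixed $\kappa$, this radius exceeds that of \cite[Theorem 1.2]{EDL} by a factor of order at least $\sqrt r$ on $r\times r\times r$ tensors, and uniqueness holds at every point of the ball. The result in \cite{EDL} also allows a rank-deficient third factor, which ours does not.

\begin{corollary}\label{descent}
Let \eqref{dec} be $\kappa$-conditioned and stationary for $\cX$. Suppose that $R\ge r$ and $C\|\cX-\cT\|_\diamond^2\le\lambda\le cw^2$. Then the feasible set $\{F\le F^*+\lambda/4\}$ is compact, all its points have exactly $r$ nonzero terms, and all its stationary points are global minimizers.
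\end{corollary}
\begin{proof}
On this set, \eqref{growth} gives $s=r$ and $\|\cY-\cT\|^2\le2\lambda$. As above, the terms are bounded. Since $F$ is lower semicontinuous, the set is compact. Each of its points is $2\kappa$-conditioned with weights at least $w/2$, and $\|\cX-\cY\|_\diamond\le\|\cX-\cT\|_\diamond+\sqrt{2\lambda}$. If the point is stationary, Theorem \ref{EY}(ii) applies to both $\cY$ and $\cT$, so $\cY=\cT$.
\end{proof}

\begin{remark}
Consider a method that never increases $F$ and has only stationary accumulation points. These are the two properties shown in \cite{WBCZ} for its algorithm with fixed $\lambda$. Once such a method enters the set in Corollary \ref{descent}, it keeps exactly $r$ terms, and these converge to the global solution.
\end{remark}

\section{Rank estimation from noisy data}\label{sec5}

In this section, we verify the criterion of Theorem \ref{EY} under Gaussian noise.

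\begin{assumption}\label{ass}
The data are $\cX=\cT+\cE$, with $\cT$ as in \eqref{dec}. Every $\bB^{(l)}$ has $r$ singular values in $[1/\kappa,\kappa]$. The entries of $\cE$ are independent centered Gaussians of variance $\sigma^2>0$. We put $n=\sum_ln_l$ and $\varepsilon=\sigma\sqrt n$.
\end{assumption}

\subsection{Local coordinates and noise bounds}

Let $\sU$ be the space of tuples $\bU=(\bU^{(1)},\dots,\bU^{(N)})$ of $n_l\times r$ matrices with $\mb u_i^{(l)}\perp\bb_i^{(l)}$ for all $i$ and all $l<N$. Besides the Frobenius norm, it carries the norm $\tn\bU=\max_l\|\bU^{(l)}\|_2$. Note that $\tn\bU\le\|\bU\|\le\sqrt{Nr}\,\tn\bU$. Define
\[
\Phi(\bU)=\sum_{i=1}^rw_i\,\hat\bb_i^{(1)}\circ\cdots\circ\hat\bb_i^{(N)},\qquad\hat\bb_i^{(l)}=\bb_i^{(l)}+\mb u_i^{(l)}/w_i,\qquad J=\Phi'(0).
\]
The $i$-th summand of $J\bU$ lies in $\sT_i$ and has squared norm $\sum_l\|\mb u_i^{(l)}\|^2$. Hence \eqref{riesz} gives $c\|\bU\|\le\|J\bU\|\le C\|\bU\|$. Let $\gamma$ be the larger of $1$ and the operator norm of $(J^*J)^{-1}$ with respect to $\tn\cdot$. It does not depend on the weights.

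\begin{lemma}\label{calc}
If $\tn\bU\le w$, then for all $\bV,\bV'\in\sU$:
\begin{description}
\item[(i)] $\|\Phi(\bU)-\cT\|_\diamond+\|J\bU\|_\diamond\le C\tn\bU$;
\item[(ii)] $\|(\Phi'(\bU)-J)\bV\|\le C\tn\bU\,\|\bV\|/w$ and $\|\Phi(\bU)-\cT-J\bU\|\le C\tn\bU\,\|\bU\|/w$;
\item[(iii)] $\|\Phi''(\bU)[\bV,\bV']\|_*\le C\|\bV\|\|\bV'\|/w$;
\item[(iv)] $\tn{\Phi'(\bU)^*(\Phi(\bU)-\cT)-J^*J\bU}\le C\tn\bU^2/w$.
\end{description}
\end{lemma}
\begin{proof}
We have $\|\hat\bB^{(l)}-\bB^{(l)}\|_2\le\tn\bU/w$, and
\[
\Phi'(\bU)\bV=\sum_l[\![\hat\bB^{(1)},\dots,\bV^{(l)},\dots,\hat\bB^{(N)}]\!],\qquad\Phi(\bU)-\cT=\int_0^1\Phi'(t\bU)\bU\,dt .
\]
The mode-$l$ unfolding of the $l$-th summand is $\bV^{(l)}(\bigodot_{j\ne l}\hat\bB^{(j)})^\top$. A Khatri--Rao product is a submatrix of a Kronecker product, so its spectral norm is at most the product of those of its factors. This proves (i). Replacing one $\hat\bB^{(j)}$ by $\bB^{(j)}$ at a time proves (ii).

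The second derivative is a sum of rank-one terms of norm at most $C\|\mb v_i^{(l)}\|\|{\mb v'}_i^{(j)}\|/w$. Thus (iii) follows from the Cauchy--Schwarz inequality. Finally, if $\mb Z_{(l)}$ is the mode-$l$ unfolding of $\cZ$, then
\begin{equation}\label{adj}
(\Phi'(\bU)^*\cZ)^{(l)}=\Pi_l\Big(\mb Z_{(l)}\bigodot_{j\ne l}\hat\bB^{(j)}\Big).
\end{equation}
Here $\Pi_N$ is the identity, and for $l<N$ the map $\Pi_l$ projects the $i$-th column onto $(\bb_i^{(l)})^\perp$. It subtracts $\bB^{(l)}$ times a diagonal matrix, so $\|\Pi_l\bM\|_2\le(1+\kappa)\|\bM\|_2$. The same replacement argument, applied to $\Phi'(\bU)^*\Phi'(t\bU)\bU$, gives (iv).
\end{proof}

The next lemma needs covering numbers for tensors with unbounded terms; see \cite{ZK} for related bounds. We use Warren's theorem \cite{Warren}: $h\ge\nu$ real polynomials of degree at most $N$ in $\nu$ variables take at most $(4eNh/\nu)^\nu$ sign patterns in $\{\pm1\}^h$. Dudley's inequality and Gaussian concentration can be found in \cite{Vershynin}.

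\begin{lemma}\label{tails}
Let $\bU(\cE)\in\sU$ be a $C$-Lipschitz function of $\cE$. For all $t$ larger than a constant,
\[
\Prob\{\|\cE\|_\diamond>t\varepsilon\}\le e^{-ct^2n},\qquad\Prob\{\tn{\bU-\Ex\bU}>t\varepsilon\}\le e^{-ct^2n}.
\]
\end{lemma}
\begin{proof}
Take $M$ unit tensors of rank at most $q$, with mutual distances at least $\eta\in(0,1]$. Put $\nu=qn$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some $h=\nu+\lceil2\pi\eta^{-1}\log M\rceil$ hyperplanes give the $M$ tensors distinct patterns in $\{\pm1\}^h$.

These patterns are the signs of polynomials of degree $N$ in the $\nu$ factor entries. With $x=\nu^{-1}\log M$, Warren's theorem gives $e^x\le4eN(2+2\pi x/\eta)$. Hence $\log M\le Cqn\log(2/\eta)$. By Dudley's inequality, the variable
\[
q^{-1/2}\sup\{\langle\cE,\cZ\rangle:\|\cZ\|=1,\ \rank\cZ\le q\}
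\]
has mean at most $C\varepsilon$. It exceeds its mean by $t\varepsilon$ with probability at most $e^{-qt^2n/2}$. Summing over $q$ proves the first bound. For the second, apply Gaussian concentration to $\bx^\top\bU^{(l)}\by$ on $1/4$-nets of the two unit spheres. Each $l$ contributes at most $9^{2n}$ pairs.
\end{proof}

\subsection{Exact rank estimation}

\begin{theorem}\label{noise}
There are constants $C_1,C_2,c_1>0$, depending only on $N$ and $\kappa$, with the following property. Under Assumption \ref{ass}, suppose that either
\begin{description}
\item[(a)] $w\ge C_2\varepsilon r^{1/4}$, and put $\theta=\varepsilon+\varepsilon^2\sqrt r/w$; or
\item[(b)] $w\ge C_2\gamma\varepsilon$, and put $\theta=\varepsilon$.
\end{description}
Then the interval $[C_1\theta^2,c_1w^2]$ is nonempty. With probability at least $1-e^{-n}$, one decomposition $\sum_{i=1}^r\widehat\cT_i$ with exactly $r$ terms is the unique global solution of \eqref{model} for all $R\ge r$ and all $\lambda$ in this interval, and $\max_i\|\widehat\cT_i-\cT_i\|\le C_1\theta$.
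\end{theorem}
\begin{proof}
Let $\rho=K\theta$. The constants $C,c$ below do not depend on $K$. We first take $K$ large. We then take $C_2$ so large that $\rho/w$ in case (a), or $\gamma\rho/w$ in case (b), is as small as needed.

{\bf Step 1: a constrained estimator.}
Define
\[
f_\cE(\bU)=\tfrac12\|\cT+\cE-\Phi(\bU)\|^2,\qquad\sK=\{\bU\in\sU:\tn\bU\le\rho\},\qquad\sB=\{\cE:\|\cE\|_2\le\rho\}.
\]
For $\cE\in\sB$ and $\bU\in\sK$, Lemma \ref{calc} gives
\[
f_\cE''(\bU)[\bV,\bV]=\|\Phi'(\bU)\bV\|^2-\langle\cT+\cE-\Phi(\bU),\Phi''(\bU)[\bV,\bV]\rangle\ge(c-C\rho/w)\|\bV\|^2 .
\]
So $f_\cE$ is strongly convex on $\sK$ and has a unique minimizer $\bU=\bU(\cE)$ there. For every $\bV\in\sK$,
\begin{equation}\label{vi}
c\|\bU-\bV\|^2\le\langle\nabla f_\cE(\bV),\bV-\bU\rangle .
\end{equation}
Take $\bV=\bU(\cE')$ with $\cE'\in\sB$, and use $\langle\nabla f_{\cE'}(\bV),\bV-\bU\rangle\le0$. This yields
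\begin{equation}\label{lip}
\|\bU(\cE)-\bU(\cE')\|\le C\|\Phi'(\bU(\cE'))^*(\cE-\cE')\|\le C\|\cE-\cE'\| .
\end{equation}
Extend $\bU$ to all tensors by first projecting onto the convex set $\sB$. The extension is $C$-Lipschitz. By Lemma \ref{tails}, the event
\[
\Omega=\{\|\cE\|_\diamond\le\rho,\ \tn{\bU-\Ex\bU}\le\rho/4\}
\]
fails with probability at most $2e^{-cK^2n}\le e^{-n}$.

It suffices to prove that $\tn{\Ex\bU}\le\rho/2$. In that case, on $\Omega$, the point $\bU$ is interior to $\sK$, so $\nabla f_\cE(\bU)=0$. For $l<N$, the space $(\bb_i^{(l)})^\perp$ and the vector $\hat\bb_i^{(l)}$ span $\mathbb R^{n_l}$. Hence the range of $\Phi'(\bU)$ contains the tangent spaces of all terms $\widehat\cT_i$ of $\Phi(\bU)$, and this decomposition is stationary. It is $4\kappa$-conditioned, its weights are at least $w/2$, and $\|\widehat\cT_i-\cT_i\|\le C\rho$. Lemma \ref{calc}(i) gives $\|\cX-\Phi(\bU)\|_\diamond\le C\rho$. Theorem \ref{EY}(iii) then proves all the claims.

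{\bf Step 2: the mean in case (a).}
Let $\bV=(J^*J)^{-1}J^*\cE$ and $\zeta=\|\cE\|_2+\tn\bV$. Since $\bV$ is centered and $C$-Lipschitz, Lemma \ref{tails} gives $\Ex\zeta^2\le C\varepsilon^2$. In particular, $\Prob\{\zeta>\rho\}\le1/8$.

Suppose that $\zeta\le\rho$. As $J^*(J\bV-\cE)=0$,
\[
\nabla f_\cE(\bV)=\Phi'(\bV)^*(\Phi(\bV)-\cT-J\bV)+(\Phi'(\bV)-J)^*(J\bV-\cE).
\]
By Lemma \ref{calc}(i)--(iii), its norm is at most $C\zeta\|\bV\|/w\le C\zeta^2\sqrt r/w$. Then \eqref{vi} gives $\tn\bU\le\zeta+C\zeta^2\sqrt r/w$. Since $\tn\bU\le\rho$ always, we conclude that $\Ex\tn\bU\le C\theta+\rho/8\le\rho/2$.

{\bf Step 3: an estimate for case (b).}
Put $\Xi=(\Phi'(\bU)-J)^*\cE$. We claim that
\begin{equation}\label{Xi}
\tn{\Ex\,\Xi}\le C\rho^2/w .
\end{equation}
We leave out one slice of the noise, a device used for tensor completion in \cite{CLPC}. Fix a mode $l$ and a unit vector $\bx\in\mathbb R^{n_l}$. Let $\cG$ be the contraction of $\cE$ with $\bx$ in mode $l$, and let $\cE'$ be obtained by applying $\bI-\bx\bx^\top$ in that mode. Then $\cG$ is independent of $\bU'=\bU(\cE')$. For $\bV\in\sK$, let $\mb g(\bV)\in\mathbb R^r$ have the entries
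\[
g_i(\bV)=\big\langle\cG,\ \mathop{\circ}_{j\ne l}(\bb_i^{(j)}+\mb v_i^{(j)}/w_i)\big\rangle .
\]
The map $\mb g$ is $(C\|\cE\|_2/w)$-Lipschitz. By independence, $\Ex\,\mb g(\bU')=\Ex\,\mb g(0)=0$ and $\Ex\|\mb g(\bU')\|^2\le C\sigma^2r\le C\rho^2$. By \eqref{adj}, $\Xi^{(l)}=\Pi_l\bM$ for a matrix $\bM$ that does not depend on $\bx$ and satisfies $\bM^\top\bx=\mb g(\bU)-\mb g(0)$. Hence
\begin{equation}\label{loo}
\|\Ex\,\bM^\top\bx\|\le\frac Cw\,\Ex\big[\|\cE\|_2\|\bU-\bU'\|\big].
\end{equation}

If $\cE\in\sB$, then $\cE'\in\sB$. The $l$-th component of $\Phi'(\bU')^*(\cE-\cE')$ is $\Pi_l(\bx\,\mb g(\bU')^\top)$. In every other component, column $i$ has norm at most $C\rho|\langle\bx,\hat\bb_i^{(l)}\rangle|$, with $\hat\bb_i^{(l)}$ evaluated at $\bU'$. The squares of these inner products sum to at most $C$. So \eqref{lip} gives $\|\bU-\bU'\|\le C(\|\mb g(\bU')\|+\rho)$.

The event $\cE\notin\sB$ has probability at most $e^{-cK^2n}$, and $\|\bU-\bU'\|\le C\sqrt r\rho$ on it. By the Cauchy--Schwarz inequality and $r\le n$, the right side of \eqref{loo} is at most $C\rho^2/w$. This proves \eqref{Xi}.

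{\bf Step 4: the mean in case (b).}
The function $\beta(t)=\tn{\Ex\bU(t\cE)}$ is continuous on $[0,1]$, and $\beta(0)=0$. It is enough to show that $\beta(t)\le\rho/2$ implies $\beta(t)\le\rho/4$. Steps 1 and 3 hold for $t\cE$ with the same $\rho$, so we write $\cE$ for $t\cE$. We have the identity
\[
J^*J\bU=J^*\cE+\Xi-\big[\Phi'(\bU)^*(\Phi(\bU)-\cT)-J^*J\bU\big]+\nabla f_\cE(\bU).
\]
If $\beta(t)\le\rho/2$, the gradient vanishes on $\Omega$. Its norm never exceeds $C\sqrt r(\rho+\|\cE\|_2)$, so $\|\Ex\nabla f_\cE(\bU)\|\le C\sqrt r\rho\,e^{-cK^2n}$.

Take expectations and apply $(J^*J)^{-1}$. The first term on the right has mean zero. We bound the next two in $\tn\cdot$ by \eqref{Xi} and Lemma \ref{calc}(iv), and the last in Frobenius norm. This gives
\[
\beta(t)\le C\gamma\rho^2/w+C\sqrt r\rho\,e^{-cK^2n}\le\rho/4 .\qedhere
\]
\end{proof}

It remains to identify tensors for which $\gamma$ stays bounded as the rank grows.

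\begin{proposition}\label{gamma}
Under Assumption \ref{ass}, suppose that $\sum_{i'\ne i}\langle\bb_i^{(l)},\bb_{i'}^{(l)}\rangle^4\le\mu/r$ for all $i$ and $l$. Then $\gamma$ is bounded in terms of $N$, $\kappa$ and $\mu$.
\end{proposition}
\begin{proof}
Let $\bG_l=\bB^{(l)\top}\bB^{(l)}$. Let $\bD_{lj}$ be the Hadamard product of the $\bG_h$ over $h\ne l,j$, with its diagonal set to zero. For any fixed $j_0\ne l$, \eqref{adj} gives
\[
(J^*J\bU-\bU)^{(l)}=\Pi_l\Big(\bU^{(l)}(\bG_{j_0}*\bD_{lj_0})+\bB^{(l)}\sum_{j\ne l}(\bU^{(j)\top}\bB^{(j)})*\bD_{lj}\Big).
\]
The diagonal terms omitted from the last sum are annihilated by $\Pi_l$ when $l<N$. When $l=N$, they vanish by the definition of $\sU$.

Split each $\bD_{lj}$ as $\bD'+\bD''$, where $\bD'$ keeps the entries of modulus at most $t/\sqrt r$. The rows of $\bD''$ then have norm at most $\sqrt\mu/t$. For every $r\times r$ matrix $\bM$, we have $\|\bM*\bD'\|\le t\|\bM\|_2$. The Cauchy--Schwarz inequality also gives $\|\bM*\bD''\|_2\le\sqrt\mu\,\|\bM\|_2/t$.

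For a large constant $t$, it follows that $J^*J=I+K'+K''$, with $\|K'\bU\|\le Ct\tn\bU$ and $\tn{K''\bU}\le\tn\bU/2$. Given $\bV$, let $\bU=(I+K'')^{-1}\bV$. Then $\tn\bU\le2\tn\bV$ and $(J^*J)^{-1}\bV=\bU-(J^*J)^{-1}K'\bU$. Hence $\gamma\le2+Ct$.
\end{proof}

\begin{remark}
Proposition \ref{gamma} covers orthogonal factors. It also covers independent uniform unit columns with $r\le\min_ln_l/2$, with probability tending to one as $\min_ln_l\to\infty$. The usual Gaussian singular value bounds give $\kappa=4$. Each sum in the hypothesis has mean at most $3r/n_l^2\le1/r$ and fourth central moment $O(r^2/n_l^8)$. Markov's inequality and a union bound then give $\mu=2$.
\end{remark}

\begin{remark}
For these factors, Theorem \ref{noise} needs only $w\ge C\sigma\sqrt n$. For equal dimensions, this order cannot be improved. Montanari et al.\ \cite{MRZ} showed that adding a uniformly random rank-one tensor of norm $c\sigma\sqrt n$ changes the law of Gaussian noise by a vanishing amount in total variation. Place such a term orthogonally to $r-1\le n_1/2$ known orthogonal components. No estimator can then reliably distinguish rank $r$ from rank $r-1$.

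For arbitrary $\kappa$-conditioned third-order tensors, case (a) applies whenever $w\ge C\sigma n^{3/4}$. Up to logarithms, known polynomial-time methods already need this signal level for a single component in equal dimensions \cite{HSS}.
\end{remark}

\section{Conclusions}\label{sec6}

The group sparse CP model can fail to have a solution, but it behaves like its matrix counterpart near well-conditioned decompositions. Each surplus term can displace only a bounded number of true components, even if the terms diverge. As a result, global optimality is decided, up to a constant factor, by comparing $\sqrt{2\lambda}$ with the residual and the smallest weight. This yields existence, uniqueness and exact rank estimation for every overestimate $R$.

Three questions remain. Our constant $\Gamma$ is large, and a test for numerical use would need a much smaller one. We do not know whether the factor $r^{1/4}$ is necessary for general factors. Finally, we have not shown that a descent method reaches the set in Corollary \ref{descent} from an arbitrary starting point.

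\begin{thebibliography}{99}\small
\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H\aa stad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{BCV} A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In \emph{COLT}, 2014.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47, 1993.
\bibitem{BV} P. Breiding and N. Vannieuwenhoven. The condition number of join decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 39, 2018.
\bibitem{CLPC} C. Cai, G. Li, H. V. Poor, and Y. Chen. Nonconvex low-rank tensor completion from noisy data. In \emph{NeurIPS}, 2019.
\bibitem{CBWW} M. Chen, M. Bai, Q. Wei, and Z. Wang. Group-sparse regularized CP decomposition for incomplete tensors with recovery error bounds. arXiv:2611.41103, 2026.
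\bibitem{dSL} V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem{EDL} E. Evert and L. De Lathauwer. Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022. arXiv:2112.08283.
\bibitem{Harshman} R. A. Harshman. Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics}, 16, 1970.
\bibitem{HSS} S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. In \emph{COLT}, 2015.
\bibitem{KP} B. Kivva and A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416, 2020.
\bibitem{Kolda} T. G. Kolda and B. W. Bader. Tensor decompositions and applications. \emph{SIAM Rev.}, 51, 2009.
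\bibitem{Kruskal} J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.}, 18, 1977.
\bibitem{LC} L.-H. Lim and P. Comon. Blind multilinear identification. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem{LP} B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.
\bibitem{MRZ} A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
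\bibitem{WBCZ} Z. Wang, M. Bai, L. Chen, and X. Zhao. Group sparse-based tensor CP decomposition: model, algorithms, and applications in chemometrics. arXiv:2501.03776, 2025.
\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{ZK} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. Preprint, 2023.
\end{thebibliography}
\end{document}
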